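# A Short Proof of the Asymptotic Normality of Turing's Formula in Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grabchak and Zhang showed that the relative error of Turing's formula of any fixed order is asymptotically normal. Their theorem concerns a fixed distribution on a countable alphabet and assumes that two expected occupancy counts converge under a normalization of restricted growth. We give a short, self-contained proof of this theorem. Following an idea of Barbour and Gnedin, we discard the frequent letters and replace the remaining counts by independent Poisson variables, at a vanishing cost in total variation. What is left is a sum of independent, uniformly small terms. The argument also proves the normal law for the absolute error that the original proof quotes, and it does not need the extra assumption made there for orders $r\ge2$.

**AMS subject classifications:** 62G20; 60F05

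**Keywords:** asymptotic normality; missing mass; Poisson approximation; relative error; Turing's formula

## 1 Introduction

A sample of categorical data, such as the words of a text or the species in a survey, usually misses some categories and meets many others only a few times. Turing's formulae, published by Good [8], estimate how much probability these rare categories carry. We first fix the setting.

Let $\mathcal P=(p_1,p_2,\dots)$ be a probability distribution on a countable alphabet. It does not depend on the sample size. Draw $n$ independent letters from $\mathcal P$, and let $y_{k,n}$ count the occurrences of the $k$th letter. Set

$$N_{s,n}=\sum_k 1_{[y_{k,n}=s]},\qquad \pi_{r,n}=\sum_k p_k1_{[y_{k,n}=r]}.$$

For $0\le r<n$, Turing's formula of order $r$ estimates $\pi_{r,n}$ by

$$T_{r,n}=\frac{r+1}{n-r}N_{r+1,n}.$$

Since $\pi_{r,n}$ tends to zero in probability, it is natural to judge this estimator by its relative error $(T_{r,n}-\pi_{r,n})/\pi_{r,n}$, as proposed in [13].

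Normal laws for the absolute error $T_{r,n}-\pi_{r,n}$ go back to Esty [7]. Sufficient conditions that apply to a fixed distribution were given in [17] for $r=0$ and in [16] for all $r$. Necessary and sufficient conditions were obtained in [15] for $r=0$ and in [4] for higher orders. The normal law for the relative error is due to Grabchak and Zhang [9]. It was developed further in [4], and [5] surveys these results.

In this paper we give a short proof of the main theorem of [9]. We use no earlier result on Turing's formula. Apart from Chebyshev's inequality and Slutsky's theorem, the only probabilistic result that we quote is the central limit theorem for independent, uniformly small summands.

The key device comes from Barbour and Gnedin [1, Lemma 2.1], who used it for the counts $N_{s,n}$. Frequent letters are unlikely to contribute to these counts, while the rare letters have small total probability, so that their counts are close in total variation to independent Poisson variables. The same reasoning applies to the weighted sum $\pi_{r,n}$. Our contribution is to observe that, with a logarithmic cutoff between rare and frequent letters, this one step removes the dependence, makes the Lindeberg condition trivial, and controls the random denominator.

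The results are stated in Section 2. Section 3 compares the argument with earlier ones, and Section 4 contains the proofs.

We write $\xrightarrow{d}$ and $\xrightarrow{p}$ for convergence in distribution and in probability, and $a_n\sim b_n$ when $a_n/b_n\to1$. All limits are taken as $n\to\infty$, and logarithms are natural. A ratio whose denominator vanishes is set to zero. Under our assumptions this happens with probability tending to zero.

## 2 Main Results

Let

$$\mu_{r,n}=\mathrm E[\pi_{r,n}]=\binom nr\sum_kp_k^{r+1}(1-p_k)^{n-r},$$

and let $g_n$ be a deterministic sequence of positive numbers. As in [9], Condition $A_s$ means that

$$g_n^2n^{s-2}\sum_kp_k^s(1-p_k)^{n-s}\to c_s\in[0,\infty).$$

**Theorem 1.** *Fix an integer $r\ge0$. Suppose that*

$$\frac{g_n\log n}{n}\to0 \tag{1}$$

*and that Conditions $A_{r+1}$ and $A_{r+2}$ hold with $c_{r+1}+c_{r+2}>0$. Put $\sigma^2=\big((r+1)c_{r+1}+c_{r+2}\big)/r!$. Then*

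$$g_n(T_{r,n}-\pi_{r,n})\xrightarrow{d}N(0,\sigma^2),\qquad \frac{\pi_{r,n}}{\mu_{r,n}}\xrightarrow{p}1, \tag{2}$$

*and*

$$\mu_{r,n}g_n\left(\frac{T_{r,n}-\pi_{r,n}}{\pi_{r,n}}\right)\xrightarrow{d}N(0,\sigma^2). \tag{3}$$

*Proof.* See Section 4. □

**Remark 1.** Theorem 1 of [9] asserts (3) under Conditions $A_{r+1}$ and $A_{r+2}$ together with three further assumptions:

- $g_n=O(n^{1-\beta})$ for some $\beta\in(0,1/2)$;
- $c_{r+1}>0$;
- if $r\ge2$, then $\limsup_n g_n^2\sum_kp_k^2(1-p_k)^{n-2}<\infty$.

The first implies (1), the second implies $c_{r+1}+c_{r+2}>0$, and we do not use the third. Thus Theorem 1 contains that theorem in full. The first part of (2) likewise contains Lemma 1 of [9], which is quoted there from [16, 17].

The same proof gives consistency and a normalization computed from the sample, as in Corollaries 2 and 3 of [9].

**Corollary 1.** *Under the assumptions of Theorem 1, $T_{r,n}/\pi_{r,n}\xrightarrow{p}1$ and*

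$$\frac{\sqrt{r+1}\,N_{r+1,n}}{\sqrt{(r+1)N_{r+1,n}+(r+2)N_{r+2,n}}}\left(\frac{T_{r,n}-\pi_{r,n}}{\pi_{r,n}}\right)\xrightarrow{d}N(0,1).$$

*Proof.* See Section 4. □

## 3 Discussion

A proof of (3) has to establish both statements in (2). We describe what each required before and what replaces it here.

For the first statement, the difficulty is the dependence among the counts. The approach of [7, 16, 17] conditions independent Poisson counts on their sum and passes to the limit in a Fourier integral for the conditional characteristic function. See [12] for a recent account of this method.

The approach of [15], whose results are extended to higher orders in [4], embeds the sample in a Poisson process. It then shows that the error changes little between time $n$ and the time of the $n$th arrival. This takes three lemmas: a stability estimate for the variance as time varies, a maximal inequality based on Doob's inequality, and a comparison at the random arrival time. We take from [15] the centered Poisson summands, which appear there for $r=0$, and we compare binomial and Poisson means in a similar way. However, our sample size never varies, so we need no stability estimate, maximal inequality, or random time. The whole passage to independence rests on the elementary Lemma 1 below.

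For the second statement, [9] writes $\pi_{r,n}$ as a difference of cumulative masses, bounds their variances by negative dependence, and interpolates between the resulting sums. These bounds involve orders below $r$, which is the source of the third assumption in Remark 1. It also proves that $g_n/g_{n+1}\to1$ in order to pass between sample sizes. None of this is needed here. A total variation bound carries over the law of the denominator together with that of the numerator, and in the Poisson model the variance of the denominator is at most that of the numerator.

**Remark 2.** What we offer as new is the proof, rather than the weaker assumptions. For $r=0$, a logarithmic condition corresponding to (1) appears in Remark 2 of [15]. The papers [4, 15] also treat necessity and distributions that vary with $n$, which we do not address. Our account of [4] is based on its abstract and on the summary in [5], so the detailed comparison above is with [9] and [15].

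## 4 Proofs

We begin with the Poisson approximation. It is a known inequality, which [1] attributes to Le Cam [10] and Michel [11]. Proofs of such bounds through ratios of densities are also known, see [6, 14]. We include one so that nothing is left to a citation.

**Lemma 1.** *Let $K$ be a set of indices, let $\varepsilon=\sum_{k\in K}p_k$, and let $y=(y_{k,n})_{k\in K}$. Let $Y=(Y_k)_{k\in K}$ consist of independent Poisson variables with means $np_k$. Then $|P(y\in B)-P(Y\in B)|\le\varepsilon$ for every set $B$ of sequences.*

*Proof.* Almost surely, both $y$ and $Y$ lie in the countable set of sequences $x$ of nonnegative integers with finite sum $|x|$. Suppose that $j=n-|x|\ge1$. Then

$$P(y=x)=\frac{n!}{j!}(1-\varepsilon)^j\prod_{k\in K}\frac{p_k^{x_k}}{x_k!},\qquad P(Y=x)=e^{-n\varepsilon}n^{n-j}\prod_{k\in K}\frac{p_k^{x_k}}{x_k!}.$$

Put $t=n(1-\varepsilon)$ and $h_i=i^{i+1}e^{-i}/i!$. We have $t^je^{-t}\le j^je^{-j}$, and $h_i$ is increasing because $h_{i+1}/h_i=(1+1/i)^{i+1}/e\ge1$. Hence

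$$P(y=x)=\frac n{h_n}\,\frac{t^je^{-t}}{j!}\,P(Y=x)\le\frac{n}{h_n}\,\frac{h_j}{j}\,P(Y=x)\le\frac nj\,P(Y=x).$$

Equivalently,

$$P(y=x)-P(Y=x)\le\frac{|x|}{n}P(y=x),$$

and this is trivially true when $|x|\ge n$ as well. Summing over $x\in B$ gives $P(y\in B)-P(Y\in B)\le\mathrm E|y|/n=\varepsilon$. Applying this to the complement of $B$ completes the proof. □

We will use the following case of Lindeberg's theorem [3, Theorem 27.2]. Suppose that, for each $n$, the variables $Z_{n,k}$ are independent and centered, that $|Z_{n,k}|\le\eta_n$ for constants $\eta_n\to0$, and that $\sum_k\mathrm E[Z_{n,k}^2]\to\sigma^2\in(0,\infty)$. Then $\sum_kZ_{n,k}\xrightarrow{d}N(0,\sigma^2)$. Infinite rows reduce to finite ones by dropping a tail of variance at most $1/n$.

*Proof of Theorem 1.* Let $n$ be large. Suppressing the dependence on $n$, write

$$\lambda_k=np_k,\qquad\delta=g_n/n,\qquad L=(r+4)\log n,\qquad K=\{k:\lambda_k\le L\}.$$

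By (1), $\delta(r+1+L)\to0$.

*Step 1: Passing to independent counts.* At most $n$ indices lie outside $K$. For each of them and for $0\le s\le r+2$, we have $\lambda_k^s(1-p_k)^{n-s}\le n^se^{s-L}\le e^sn^{-2}$. Therefore

$$\sum_{k\notin K}P(y_{k,n}=s)\le\sum_{k\notin K}\lambda_k^s(1-p_k)^{n-s}=O(1/n). \tag{4}$$

So, with probability $1-O(1/n)$, only letters in $K$ contribute to $\pi_{r,n}$, $N_{r+1,n}$, and $N_{r+2,n}$. Moreover, $\sum_{k\in K}p_k\to0$, since $\mathcal P$ is fixed and $L/n\to0$. Let $Y_k$, $k\in K$, be independent Poisson variables with means $\lambda_k$, and put

$$U=(r+1)\sum_{k\in K}1_{[Y_k=r+1]},\qquad V=\sum_{k\in K}\lambda_k1_{[Y_k=r]}.$$

Lemma 1 now gives

$$\sup_B\Big|P\Big(\big((r+1)N_{r+1,n},\,n\pi_{r,n}\big)\in B\Big)-P\big((U,V)\in B\big)\Big|\to0, \tag{5}$$

where $B$ ranges over the Borel subsets of the plane.

*Step 2: Moments.* Let $b_s=\sum_{k\in K}\lambda_k^se^{-\lambda_k}$. Uniformly in $k\in K$ and $0\le s\le r+2$,

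$$(n-s)\log(1-p_k)=-\lambda_k+O(L^2/n).$$

Together with (4), this shows that, for $s=r+1,r+2$,

$$\sum_k\lambda_k^s(1-p_k)^{n-s}=(1+o(1))b_s+O(1/n),\qquad n\mu_{r,n}=(1+o(1))\frac{b_{r+1}}{r!}+O(1/n). \tag{6}$$

Condition $A_s$ says that $\delta^2$ times the first sum tends to $c_s$. Hence $\delta^2b_s\to c_s$.

Now $U-V=\sum_{k\in K}\xi_k$, where

$$\xi_k=(r+1)1_{[Y_k=r+1]}-\lambda_k1_{[Y_k=r]}.$$

The two terms of $\xi_k$ have the same mean $\lambda_k^{r+1}e^{-\lambda_k}/r!$, and their product is zero. Thus $\mathrm E[\xi_k]=0$, and

$$m:=\mathrm E[V]=\frac{b_{r+1}}{r!},\qquad v:=\sum_{k\in K}\mathrm E[\xi_k^2]=\frac{(r+1)b_{r+1}+b_{r+2}}{r!}.$$

It follows that $\delta^2v\to\sigma^2>0$. Since $b_{r+2}\le Lb_{r+1}$, we have $v\le(r+1+L)m$, and so

$$\delta m\ge\frac{\delta^2v}{\delta(r+1+L)}\to\infty. \tag{7}$$

In particular $m\to\infty$, and (6) gives $n\mu_{r,n}\sim m$.

*Step 3: The limits.* The variables $\delta\xi_k$ are independent, centered, and bounded in absolute value by $\delta(r+1+L)\to0$. Their variances add up to $\delta^2v\to\sigma^2$. By Lindeberg's theorem,

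$$\delta(U-V)\xrightarrow{d}N(0,\sigma^2).$$

Also $\mathrm{Var}(V)\le\sum_{k\in K}\lambda_k^2P(Y_k=r)\le v$. By (7), $\mathrm{Var}(V/m)\le\delta^2v/(\delta m)^2\to0$, and so $V/m\xrightarrow{p}1$.

By (5), both limits remain true with $\big((r+1)N_{r+1,n},\,n\pi_{r,n}\big)$ in place of $(U,V)$. As $n\mu_{r,n}\sim m$, the second limit gives $\pi_{r,n}/\mu_{r,n}\xrightarrow{p}1$. For the first, note that

$$g_n(T_{r,n}-\pi_{r,n})=\delta\big((r+1)N_{r+1,n}-n\pi_{r,n}\big)+r\delta\,T_{r,n},$$

where the last term tends to zero because $0\le T_{r,n}\le n/(n-r)$. This proves (2), and (3) follows by Slutsky's theorem. □

*Proof of Corollary 1.* We keep the notation of the previous proof. By (7), $\mu_{r,n}g_n\sim\delta m\to\infty$, so (3) implies $T_{r,n}/\pi_{r,n}\xrightarrow{p}1$. With (2), this gives $(r+1)N_{r+1,n}/(n\mu_{r,n})\xrightarrow{p}1$.

Let $D=(r+1)^2N_{r+1,n}+(r+1)(r+2)N_{r+2,n}$. The corresponding sum formed from $(Y_k)_{k\in K}$ has mean $v\to\infty$. Its terms are independent and lie in $[0,(r+2)^2]$, so its variance is at most $(r+2)^2v$. By Chebyshev's inequality and the argument of Step 1, $D/v\xrightarrow{p}1$, and hence $\delta^2D\xrightarrow{p}\sigma^2$.

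The random factor in the corollary equals $(r+1)N_{r+1,n}/\sqrt D$. Its ratio to $\delta n\mu_{r,n}/\sigma=\mu_{r,n}g_n/\sigma$ therefore tends to one in probability, and the result follows from (3). □

The Poisson variance $v$ is the familiar one for Turing's formula. For nonasymptotic bounds on the missing mass in terms of the same kind of occupancy sums, see [2].
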